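\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Ken}{Ken}
\DeclareMathOperator{\ax}{ax}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\title{Kendall's problem for helicoids and rolling balls on manifolds of finite volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be a complete connected oriented Riemannian three-manifold of finite volume. We prove that, for every $\alpha$ outside a set of Hausdorff dimension zero, any oriented geodesic of $M$ can be moved to any other along at most three helicoids with angular speed $\alpha$. The exceptional set is countable if the metric is real analytic, and it is finite for an open dense set of metrics on each closed manifold. The number three cannot be lowered in the class of manifolds of finite volume, and exceptional values do occur.

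We also treat Kendall's original problem. On a complete connected oriented surface of finite area, and for all but countably many radii, a ball can be taken from any state to any other by rolling along at most four geodesics.
\end{abstract}

\section{Introduction}

A straight line in $\mathbb{R}^{3}$ that advances with unit speed along a perpendicular axis, while turning about it with angular speed $\alpha$, sweeps a helicoid. The same recipe works in any complete oriented Riemannian three-manifold $M$. If $v_{t},w_{t}$ are parallel fields along a unit speed geodesic $\gamma$, and $\{v_{t},w_{t},\gamma'(t)\}$ is a positive orthonormal basis, the helicoid with axis $\gamma$ is
\[
(s,t)\mapsto \exp_{\gamma(t)}\big(s\cos(\alpha t)\,v_{t}+s\sin(\alpha t)\,w_{t}\big).
\]
As $t$ varies, it carries one oriented geodesic of $M$ to another.

Informally, our question is the following. Fix $\alpha$. How many such motions does it take to bring an arbitrary oriented geodesic onto another one, and how does the answer depend on the geometry of $M$? The notion that makes this precise is taken from \cite{AS}.

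\begin{definition}
The \textbf{Kendall number} of a family of curves in a set is the least $n$ such that any two points of the set can be joined by concatenating at most $n$ arcs of curves in the family. It is infinite if there is no such $n$.
\end{definition}

Anarella and Salvai \cite{AS} introduced the helicoidal motions as a control system on the oriented geodesics of the space form of curvature $\kappa\in\{0,1,-1\}$. They showed that it is controllable exactly when $\alpha^{2}\neq\kappa$, and that the Kendall number of the helicoids in $\mathbb{R}^{3}$ is three for $\alpha\neq0$. Related screw motions of frames are studied in \cite{HMS,Salvai}. These works rely on large groups of isometries. Without symmetry, the usual argument by local controllability and compactness gives only a bound that depends on the metric and on $\alpha$.

Our main result, Theorem \ref{main} in Section \ref{S2}, gives a bound that depends on neither. If $M$ is connected and has finite volume, three helicoids suffice for all $\alpha$ outside a set of Hausdorff dimension zero. No curvature condition is needed. This set is countable for real analytic metrics, and finite for generic metrics on closed manifolds. We show by examples that three is the best constant for manifolds of finite volume. We also show that, at an exceptional value, the Kendall number can be finite and as large as we please.

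The proof uses a very long middle helicoid. Its axis returns close to where it started and, unless $\alpha$ is resonant, we can prescribe approximately the angle through which the geodesic has turned. The other two helicoids correct the error. Most of the work goes into showing that they can do so for \emph{every} pair of geodesics. Recurrence is a classical tool for proving controllability \cite{Lobry}; here it serves to count the pieces. The way we discard the resonances is a quantitative form of an argument of Pugh and Shub \cite{PS}.

Section \ref{S3} deals with the problem that gave the number its name. Kendall asked how many straight moves are needed to roll a ball on a plane, without slipping or twisting, between two arbitrary states. Hammersley \cite{Ham} proved that the answer is three (see also \cite{BLO1}). For a ball on a larger sphere, four moves suffice by a result of Frenkel and Garcia, reproved by Biscolla, Llibre and Oliva \cite{BLO2}. Theorem \ref{ball} gives the bound four on every complete connected oriented surface of finite area, for all but countably many radii. Two moves are never enough.

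We do not decide between three and four for the ball, nor between two and three for helicoids in a closed manifold. Our method needs finite volume, so the Euclidean results of \cite{AS} and \cite{Ham} are not particular cases of ours.

\section{Kendall's problem for $\alpha$-helicoidal curves}\label{S2}

In this section $M$ is a complete connected oriented three-dimensional Riemannian manifold of class $C^{\infty}$. We write $g_{t}$ for the geodesic flow on the unit tangent bundle $T^{1}M$, and $\gamma_{v}$ for the geodesic with initial velocity $v$. An \textbf{oriented geodesic} is an orbit $[v]$ of this flow. A \textbf{frame} is a pair $(v,u)$ of orthonormal vectors at a point of $M$; we call $v$ its \textbf{ray} and $u$ its \textbf{axis}. The frames form a six-dimensional manifold $F$.

\begin{definition}
For $\alpha\in\mathbb{R}$, the $\alpha$\textbf{-helicoidal flow} on $F$ is
\[
h_{t}^{\alpha}(v,u)=\big(\cos(\alpha t)\,v_{t}+\sin(\alpha t)\,u_{t}\times v_{t},\ u_{t}\big),
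\]
where $v_{t},u_{t}$ are the parallel transports of $v,u$ along $\gamma_{u}$. The oriented geodesics determined by the rays along an orbit form an $\alpha$\textbf{-helicoidal curve}. We denote by $\Ken(M,\alpha)$ the Kendall number of the family of these curves, and we call their arcs \textbf{pieces}.
\end{definition}

A piece run backwards is again a piece, as one sees by reversing the axis. The unit vectors tangent to the geodesics that are one piece away from a given one depend on four parameters. Since $\dim T^{1}M=5$, we always have $\Ken(M,\alpha)\geq2$.

Let $\ell$ be an oriented geodesic with unit speed parametrization $\sigma$. For $z\perp\sigma'(s)$, let $V(\exp z)$ be the parallel transport along $t\mapsto\exp(tz)$, $0\leq t\leq1$, of
\begin{equation}\label{ray}
\cos(\alpha|z|)\,\sigma'(s)+\frac{\sin(\alpha|z|)}{|z|}\,z\times\sigma'(s).
\end{equation}
This is the ray, at time $|z|$, of the helicoid that starts at $\ell$ with axis in the direction of $z$. Since (\ref{ray}) is smooth in $z$, it defines a smooth unit vector field $V$ on a tubular neighborhood of any short arc of $\ell$.

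\begin{definition}
The number $\alpha$ is \textbf{singular} if, for some geodesic arc, the field $V$ satisfies $\nabla_{V}V=0$ on some tubular neighborhood of the arc.
\end{definition}

For instance, $\alpha=\pm1$ is singular on the unit sphere, where $V$ is a Hopf field. Let $\sec:T^{1}M\rightarrow\mathbb{R}$ assign to $n$ the sectional curvature of the plane $n^{\perp}$.

\begin{proposition}\label{singular}
If $\alpha$ is singular, then all the planes tangent to the corresponding arc have curvature $\alpha^{2}$, and $\alpha^{2}$ is a critical value of $\sec$.
\end{proposition}

Our main result is the following.

\begin{theorem}\label{main}
Let $M$ be a complete connected oriented Riemannian three-manifold of finite volume, and let
\[
\mathcal{E}=\{\alpha\in\mathbb{R}:\Ken(M,\alpha)>3\}.
\]

\emph{a)} At most countably many elements of $\mathcal{E}$ are nonsingular. Moreover, $\mathcal{E}$ has Hausdorff dimension zero, and it is countable if the metric is real analytic.

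\smallskip

\emph{b)} If $M$ is closed, then $\mathcal{E}$ is bounded and all its accumulation points are singular.
\end{theorem}

\begin{corollary}\label{generic}
On a closed connected oriented three-manifold, $\mathcal{E}$ is finite for every metric of negative Ricci curvature, and for a $C^{\infty}$-open and dense set of metrics.
\end{corollary}

Neither the number three nor the exceptional set is an artifact of the proof.

\begin{proposition}\label{sharp}
\emph{a)} There is a manifold $M$ as in Theorem \ref{main} with $\Ken(M,\alpha)\geq3$ for all $|\alpha|\leq1/2$.

\smallskip

\emph{b)} There are real analytic Riemannian three-spheres $M_{\varepsilon}$, for small $\varepsilon>0$, such that $\alpha=1$ is nonsingular, $\Ken(M_{\varepsilon},1)$ is finite, and $\Ken(M_{\varepsilon},1)\rightarrow\infty$ as $\varepsilon\rightarrow0$.
\end{proposition}

\subsection{A connection with torsion}

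Fix $\alpha$ and consider the metric connection
\[
D_{X}Y=\nabla_{X}Y-\alpha\,X\times Y.
\]
In Euclidean space it goes back to Cartan \cite{Cartan}, and in space forms its parallel frames are the screw motions of \cite{HMS,Salvai}. It has the same geodesics as $\nabla$, and $h_{t}^{\alpha}$ is $D$-parallel transport along the axis.

Let $S$ be the symmetric endomorphism of $TM$ with $\langle Sn,n\rangle=\sec(n)-\alpha^{2}$ for unit vectors $n$. Since the cross product is $\nabla$-parallel, the curvature of $D$ is
\begin{equation}\label{curv}
R^{D}(X,Y)Z=R(X,Y)Z+\alpha^{2}(X\times Y)\times Z=-S(X\times Y)\times Z.
\end{equation}
We put $T(X,Y,Z)=\langle(D_{X}S)Y,Z\rangle$, which is symmetric in $Y$ and $Z$.

\begin{lemma}\label{jets}
Suppose that $\nabla_{V}V=0$ on a tubular neighborhood of an arc of $\sigma$. Then, at each point of the arc, $\langle Sn,n\rangle=0$ and $T(X,n,n)=0$ for all $n\perp\sigma'$ and all $X$.
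\end{lemma}

\begin{proof}
Write the points of the neighborhood as $\exp(tA(s,\psi))$, where $\psi$ is an angular coordinate for the unit normal vectors $A$ at $\sigma(s)$. Fix $s,\psi$ and let $c(t)$ be the corresponding normal geodesic. The fields $e_{1}=V$, $e_{3}=c'$ and $e_{2}=e_{3}\times e_{1}$ are $D$-parallel along $c$.

The coordinate fields $J=\partial_{s}$ and $L=\partial_{\psi}$ are orthogonal to $e_{3}$. After changing the sign of $L$ if necessary, and adding to $J$ a constant multiple of $L$, we have
\[
J=a_{1}e_{1}+b_{1}e_{2},\qquad L=a_{2}e_{1}+b_{2}e_{2},
\]
with $a_{1}=1+O(t)$, $b_{1}=O(t^{2})$, $a_{2}=O(t^{2})$ and $b_{2}=t+O(t^{2})$. Both $D_{J}V$ and $D_{L}V$ vanish at $t=0$. Since $D_{t}V=0$,
\[
D_{t}D_{J}V=R^{D}(e_{3},J)e_{1},\qquad D_{t}D_{L}V=R^{D}(e_{3},L)e_{1}.
\]
In particular, $D_{L}V=O(t^{2})$. Now $b_{2}J-b_{1}L$ is a multiple of $V$ and $D_{V}V=\nabla_{V}V=0$, so $b_{2}D_{J}V=b_{1}D_{L}V$. Hence $D_{J}V=O(t^{3})$, and its derivative is $O(t^{2})$. By (\ref{curv}), $Se_{2}\times e_{1}=O(t^{2})$. That is, $\langle Se_{2},e_{2}\rangle$ and $\langle Se_{2},e_{3}\rangle$ vanish at $t=0$ together with their first derivatives.

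Thus, for every orthonormal basis $\{n,m\}$ of $\sigma'(s)^{\perp}$,
\[
\langle Sn,n\rangle=0,\qquad T(m,n,n)=0,\qquad T(m,m,n)=0.
\]
Differentiating the second identity as the basis rotates gives $T(n,n,n)=2T(m,m,n)=0$. Differentiating the first one along $\sigma$, with $n$ $D$-parallel, gives $T(\sigma',n,n)=0$.
\end{proof}

For $m\in T_{x}^{1}M$ and $X\in T_{x}M$, let $X_{m}^{h}\in T_{m}T^{1}M$ be the horizontal lift of $X$ with respect to $D$. The geodesic flow is generated by $m\mapsto m_{m}^{h}$.

\begin{lemma}\label{horizontal}
Suppose that $\alpha$ is nonsingular.

\emph{a)} No nonempty open subset of $M$ carries a $D$-parallel unit vector field.

\emph{b)} In any hypersurface $\Sigma\subset T^{1}M$, the points $m$ at which some $X_{m}^{h}$ is not tangent to $\Sigma$ are dense.
\end{lemma}

\begin{proof}
a) The integral curves of such a field $\xi$ are geodesics, and near an arc of one of them $V=\xi$. So $\alpha$ would be singular.

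b) Suppose that all horizontal lifts are tangent to an open part of $\Sigma$. Shrinking it, this part is a smooth family of arcs $C_{x}\subset T_{x}^{1}M$, with $x$ in an open set, which is locally invariant under $D$-parallel transport. By (a), $D$ is not flat on any open set, so we may assume that $S\neq0$ at all these points $x$.

Brackets of horizontal fields are tangent to $\Sigma$. By (\ref{curv}), each field $m\mapsto Sz\times m$ is then tangent to $C_{x}$, and so $C_{x}$ is an arc of a circle. The unit normal to the plane of this circle can be chosen smoothly in $x$. Parallel transport takes subarcs to subarcs, so this normal is $D$-parallel. This contradicts (a).
\end{proof}

\subsection{The axes of the second helicoid}\label{axes}

For a frame $f=(v,u)$, let $k_{s,\psi}f$ be obtained by parallel transport along $\gamma_{v}$ for time $s$, followed by rotation about the ray through the angle $\psi$. In this way we get all the frames whose ray belongs to $[v]$. Define
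\[
\Phi_{f,\alpha}:\mathbb{R}^{6}\rightarrow F,\qquad
\Phi_{f,\alpha}(s_{1},\psi_{1},t_{1},s,\psi,t)=h_{t}^{\alpha}\,k_{s,\psi}\,h_{t_{1}}^{\alpha}\,k_{s_{1},\psi_{1}}f.
\]
Its image $P^{\alpha}(\ell)$ depends only on $\alpha$ and $\ell=[v]$. It is the union of the $h^{\alpha}$-orbits of the frames whose geodesic is one piece away from $\ell$. Therefore,
\begin{equation}\label{three}
P^{\alpha}(\ell)\cap P^{\alpha}(\ell')\neq\emptyset\quad\Longrightarrow\quad\ell\text{ and }\ell'\text{ are joined by three pieces.}
\end{equation}

Let $\ax:F\rightarrow T^{1}M$ send a frame to its axis. By a \textbf{regular point} of a map we mean a point where it is a submersion. Let $\mathcal{U}(\ell)$ be the image under $\ax\circ\,\Phi_{f,\alpha}$ of the regular points of $\Phi_{f,\alpha}$. Let $\mathcal{W}(\ell)$ be the image under the same map of the regular points of $\ax\circ\,\Phi_{f,\alpha}$. Both sets are open in $T^{1}M$. The aim of this subsection is the next statement, which does not need finite volume.

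\begin{proposition}\label{meet}
If $\alpha$ is nonsingular, then $\mathcal{U}(\ell)\cap\mathcal{W}(\ell')\neq\emptyset$ for all oriented geodesics $\ell,\ell'$.
\end{proposition}

Suppose that the normal exponential map of $\sigma$ takes an open set of nonzero vectors diffeomorphically onto $\Omega\subset M$. Then (\ref{ray}) defines a unit vector field $V$ on $\Omega$, which we call a \textbf{ray field} of $\ell$. Put $r(\exp z)=|z|$ and $N=\operatorname{grad}r$. We have
\[
V\perp N,\qquad D_{N}V=0.
\]
The first three variables of $\Phi_{f,\alpha}$ are local coordinates on $\Omega$, and with them the map becomes
\begin{equation}\label{local}
(x,s,\psi,t)\mapsto h_{t}^{\alpha}\,k_{s,\psi}\,(V(x),N(x)).
\end{equation}

\begin{lemma}\label{dense}
The union of the domains of the ray fields of $\ell$ is dense in $M$.
\end{lemma}

\begin{proof}
Let $Z$ be the closure of $\sigma'(\mathbb{R})$ in $T^{1}M$ and let $C$ be its projection to $M$, which is the closure of $\sigma(\mathbb{R})$. Tubular neighborhoods of short arcs show that the closure of the union contains $C$.

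Let $x\notin C$ and let $t\mapsto\exp(tA)$, $0\leq t\leq d$, be a shortest unit speed segment from $C$ to $x$. Take $w\in Z$ at its initial point. The geodesic $\gamma_{w}$ lies in $C$. Hence $A\perp w$, and the segment has no focal point of $\gamma_{w}$ for $0<t<d$. Choose $s_{i}$ with $\sigma'(s_{i})\rightarrow w$ and unit vectors $A_{i}\perp\sigma'(s_{i})$ tending to $A$. For fixed $t\in(0,d)$ and large $i$, the normal exponential map of $\sigma$ is regular at $tA_{i}$, by the continuous dependence of Jacobi fields. So $\exp(tA)$ is in the closure of the union. Finally, let $t\rightarrow d$.
\end{proof}

\begin{lemma}\label{circle}
Let $V$ be a ray field of $\ell$ with $DV\neq0$ at $x$. Then all but finitely many unit vectors $u\perp V(x)$ belong to $\mathcal{W}(\ell)$.
\end{lemma}

\begin{proof}
For $s=t=0$, the axis of (\ref{local}) parametrizes the hypersurface of $T^{1}\Omega$ where the function $u\mapsto\langle u,V\rangle$ vanishes. The derivatives of this function along the remaining variables $s$ and $t$ are $\langle u,D_{V}V\rangle$ and $\langle u,D_{u}V\rangle$. If either is nonzero, then $u\in\mathcal{W}(\ell)$.

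If $D_{V}V\neq0$ at $x$, the first one vanishes for only two unit vectors $u\perp V$. Otherwise, $DV$ restricts to a nonzero endomorphism of the plane $V^{\perp}$. It annihilates $N$, so it is not skew-symmetric. Then the second one vanishes for at most four unit vectors.
\end{proof}

\begin{proof}[Proof of Proposition \ref{meet}]
Suppose that the two open sets are disjoint. Then each of them is disjoint from the closure of the other.

Let $V$ be the ray field of $\ell$ on a tubular neighborhood of a short arc, with the arc removed. We take it so thin that $\Hess r$ vanishes nowhere, which is possible because one eigenvalue behaves like $1/r$. As $\alpha$ is nonsingular, $D_{V}V\neq0$ on a nonempty open subset $\Omega$. By Lemmas \ref{dense} and \ref{horizontal} (a), after shrinking $\Omega$ there is a ray field $V'$ of $\ell'$ on it with $DV'\neq0$ everywhere.

Since $D_{V}V\neq0$, the geodesic flow is not tangent to $V(\Omega)\subset T^{1}M$. Shrinking $\Omega$ again, the vectors $g_{s}V(x)$ with $x\in\Omega$ and small $|s|$ form a hypersurface $\Sigma$ of $T^{1}M$ whose projection to $M$ is a submersion. For $t=0$, (\ref{local}) parametrizes the hypersurface of $F$ formed by the frames with ray in $\Sigma$. Under $h^{\alpha}$, the ray of $(m,u)$ moves with velocity $u_{m}^{h}$. Hence, for $m\in\Sigma$ and a unit vector $u\perp m$,
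\begin{equation}\label{criterion}
u_{m}^{h}\notin T_{m}\Sigma\quad\Longrightarrow\quad u\in\mathcal{U}(\ell).
\end{equation}
Note that $m_{m}^{h}\in T_{m}\Sigma$. So, for $m$ in the dense set of Lemma \ref{horizontal} (b), the hypothesis of (\ref{criterion}) holds for all but two $u$. Consequently, every unit vector orthogonal to an element of $\Sigma$ is in the closure of $\mathcal{U}(\ell)$, and therefore it is not in $\mathcal{W}(\ell')$.

For $x\in\Omega$, let $C_{x}$ be the connected component of $V(x)$ in the curve $\Sigma\cap T_{x}^{1}M$. By the last sentence and Lemma \ref{circle}, only finitely many unit vectors are orthogonal both to $V'(x)$ and to some element of $C_{x}$. So $\pm V'(x)\notin C_{x}$, and the continuous map $m\mapsto m\times V'(x)/|m\times V'(x)|$ is constant on $C_{x}$. Its value is
\[
\xi(x)=\frac{V(x)\times V'(x)}{|V(x)\times V'(x)|}.
\]
It follows that, near $V(\Omega)$, the hypersurface $\Sigma$ coincides with $\{m:\langle m,\xi\rangle=0\}$. There, $X_{m}^{h}$ is tangent to $\Sigma$ if and only if $\langle m,D_{X}\xi\rangle=0$.

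This tangency holds for $X=m$. It also holds for $X=\xi$: by Lemma \ref{circle}, $\xi(x)$ is in the closure of $\mathcal{W}(\ell')$, so it is not in $\mathcal{U}(\ell)$, and (\ref{criterion}) applies. Thus
\[
\langle m,D_{m}\xi\rangle=0=\langle m,D_{\xi}\xi\rangle
\]
for $m$ in an arc of the unit circle of $\xi^{\perp}$, and hence for all $m\perp\xi$. This means that $D_{X}\xi=\lambda\,X\times\xi$ for some function $\lambda$. By Lemma \ref{horizontal} (a), $\lambda\neq0$ on a nonempty open set, to which we restrict.

Differentiating $\langle V,\xi\rangle=0$ along $N$ gives $\langle V,N\times\xi\rangle=0$. Both $N$ and $\xi$ are orthogonal to $V$, so $\xi=\pm N$. Then $\nabla N$ is skew-symmetric, because $\nabla_{X}\xi=(\lambda+\alpha)X\times\xi$. It is also symmetric, being the Hessian of $r$. Hence $\Hess r=0$ there, a contradiction.
\end{proof}

\subsection{Recurrence with a prescribed angle}

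Let $\rho_{\theta}:F\rightarrow F$ rotate the ray about the axis through the angle $\theta$. The orbits of this circle action are the fibers of $\ax$. It commutes with $h^{0}$, both preserve the natural volume of $F$, and $h_{t}^{\alpha}=h_{t}^{0}\rho_{\alpha t}$. We state the next lemma in a form that also serves in Section \ref{S3}.

\begin{lemma}\label{recurrence}
Let a smooth flow $h_{t}^{0}$ and a smooth circle action $\rho_{\theta}$ on a manifold commute and preserve a smooth positive probability measure $\mu$. Put $h_{t}^{\alpha}=h_{t}^{0}\rho_{\alpha t}$ and let $O$ be a nonempty open set. Then, with at most $1/\mu(O)$ exceptions, every $\alpha\in\mathbb{R}$ has the following property: for each $\theta$ there is $t$ such that $h_{t}^{\alpha}O\cap\rho_{\theta}O\neq\emptyset$.
\end{lemma}

\begin{proof}
Write $L^{2}(\mu)=\bigoplus_{n\in\mathbb{Z}}H_{n}$, where $\phi\circ\rho_{\theta}=e^{in\theta}\phi$ for $\phi\in H_{n}$. Let $I_{\alpha}$ be the space of $h^{\alpha}$-invariant functions orthogonal to $H_{0}$. It is the sum of its intersections with the $H_{n}$, $n\neq0$, and $\phi\circ h_{t}^{0}=e^{-in\alpha t}\phi$ for $\phi\in I_{\alpha}\cap H_{n}$. Hence the spaces $I_{\alpha}$ are mutually orthogonal.

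Let $\chi$ be the indicator function of $O$. Let $\chi_{\alpha}$ be its projection to $I_{\alpha}$, and $\bar{\chi}$ its projection to the functions invariant under both $h^{0}$ and $\rho$. The latter include the constants, so $\Vert\bar{\chi}\Vert\geq\mu(O)$. By von Neumann's mean ergodic theorem,
\[
\lim_{\tau\rightarrow\infty}\frac{1}{\tau}\int_{0}^{\tau}\mu(h_{t}^{\alpha}O\cap\rho_{\theta}O)\,dt
=\Vert\bar{\chi}\Vert^{2}+\langle\chi_{\alpha},\chi_{\alpha}\circ\rho_{-\theta}\rangle
\geq\mu(O)^{2}-\Vert\chi_{\alpha}\Vert^{2}.
\]
So an exceptional $\alpha$ satisfies $\Vert\chi_{\alpha}\Vert^{2}\geq\mu(O)^{2}$. On the other hand, Bessel's inequality gives $\sum_{\alpha}\Vert\chi_{\alpha}\Vert^{2}\leq\mu(O)$.
\end{proof}

\subsection{Proofs of the results of this section}

\begin{proof}[Proof of Proposition \ref{singular}]
The first assertion is contained in Lemma \ref{jets}. For the second, let $v$ be the velocity at a point of the arc and choose a unit vector $n$ orthogonal to $v$ and to $Sv$. Then $Sn\perp v$. Also, $Sn\perp v^{\perp}$, since the quadratic form of $S$ vanishes on that plane. So $Sn=0$.

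The derivative of $\sec$ at $n$ is $2\langle Sn,\cdot\,\rangle=0$ along the fiber of $T^{1}M$, and it is $T(X,n,n)=0$ along $X_{n}^{h}$. Thus $n$ is a critical point, and $\sec(n)=\alpha^{2}$.
\end{proof}

In what follows, the geodesic of a frame is the one determined by its ray.

\begin{proposition}\label{localfinite}
Suppose that $M$ has finite volume and $\alpha_{0}$ is nonsingular. Every $(f_{0},f_{0}',\alpha_{0})\in F\times F\times\mathbb{R}$ has a neighborhood $\mathcal{N}$ with the following property: there is a finite set $B\subset\mathbb{R}$ such that, if $(f,f',\alpha)\in\mathcal{N}$ and $\alpha\notin B$, the geodesics of $f$ and $f'$ are joined by three $\alpha$-helicoidal pieces.
\end{proposition}

\begin{proof}
By Proposition \ref{meet}, there are a regular point $z_{1}$ of $\Phi_{f_{0},\alpha_{0}}$ and a regular point $z_{2}$ of $\ax\circ\,\Phi_{f_{0}',\alpha_{0}}$ such that the frames $f_{1}=\Phi_{f_{0},\alpha_{0}}(z_{1})$ and $f_{2}=\Phi_{f_{0}',\alpha_{0}}(z_{2})$ have the same axis. Write $f_{2}=\rho_{\theta}f_{1}$, and denote by $\ell,\ell'$ the geodesics of $f,f'$.

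By the inverse function theorem with parameters, $f_{1}$ has a neighborhood $O_{0}$ which is contained in $P^{\alpha}(\ell)$ for all $(f,\alpha)$ near $(f_{0},\alpha_{0})$. Choose $\delta>0$ and an open set $O_{1}\ni f_{1}$ such that $\rho_{\tau}O_{1}\subset O_{0}$ for $|\tau|<\delta$. The map $(z,\tau)\mapsto\rho_{\tau}\Phi_{f_{0}',\alpha_{0}}(z)$ is regular at $(z_{2},0)$. So there is an open set $O_{2}\ni f_{2}$ with
\[
O_{2}\subset\bigcup_{|\tau|<\delta}\rho_{\tau}P^{\alpha}(\ell')
\]
for all $(f',\alpha)$ near $(f_{0}',\alpha_{0})$. These two requirements determine $\mathcal{N}$.

Let $B$ be the exceptional set of Lemma \ref{recurrence} for $O=O_{1}\cap\rho_{-\theta}O_{2}$. If $\alpha\notin B$, there are $w\in O_{1}$ and $t$ with $h_{t}^{\alpha}w\in O_{2}$. Thus $h_{t}^{\alpha}w=\rho_{\tau}w'$, with $|\tau|<\delta$ and $w'\in P^{\alpha}(\ell')$. Then
\[
w'=h_{t}^{\alpha}\rho_{-\tau}w\in h_{t}^{\alpha}O_{0}\subset P^{\alpha}(\ell),
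\]
and (\ref{three}) applies.
\end{proof}

\begin{proposition}\label{large}
If $M$ is closed, then $\Ken(M,\alpha)\leq3$ for all sufficiently large $|\alpha|$.
\end{proposition}

\begin{proof}
Let $\sigma_{1},\sigma_{2}$ be geodesic arcs that cross at a point with linearly independent velocities, and let $n$ be a unit normal to both there. Any two nearby arcs have a short common perpendicular, which depends smoothly on them. Indeed, we must solve $\exp(tA(s,\psi))=\sigma_{2}(s')$, where $A(s,\psi)$ is a unit normal at $\sigma_{1}(s)$, together with orthogonality at the end point. At the crossing, the linearization of the first equation is invertible in $(s,t,s')$ and does not involve $\psi$. That of the second has derivative $\pm\langle\sigma_{1}'\times n,\sigma_{2}'\rangle\neq0$ in $\psi$.

Let $L$ be the signed length of this perpendicular. Let $\vartheta$ be a smooth determination of the angle about it, from the parallel transport of $\sigma_{1}'$ to $\sigma_{2}'$. If $\alpha L=\vartheta$, the two geodesics are joined by one piece. For a variation of the crossing arcs with Jacobi fields $J_{1},J_{2}$, the derivative of $L$ is $\langle J_{2}-J_{1},n\rangle$.

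Now let $\ell,\ell'$ be given. Take a small strongly convex ball centered on $\ell'$, and the arc of $\ell'$ that crosses it through the center. By Lemma \ref{dense}, some point $x$ of the ball, not on this arc, lies on a geodesic $m_{1}$ meeting $\ell$ orthogonally. Join $x$ to a point of the arc, inside the ball, by a geodesic $m_{2}$ not tangent to $m_{1}$ at $x$. The chain $\ell,m_{1},m_{2},\ell'$ has three crossings as above, which define functions $L_{i},\vartheta_{i}$, $i=1,2,3$, of the nearby chains.

The map $(L_{1},L_{2},L_{3})$ vanishes at our chain and is a submersion in the variables $m_{1},m_{2}$. In fact, moving $m_{1}$ changes $L_{1}$, while moving $m_{2}$ changes $L_{2}$ and $L_{3}$ independently, as its two crossing points are not conjugate. By the implicit function theorem, the equations $L_{i}=\vartheta_{i}/\alpha$ can be solved whenever $1/\alpha$ is small and the two given geodesics have frames close to fixed frames of $\ell$ and $\ell'$. The compactness of $F\times F$ finishes the proof.
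\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
a) Countably many of the neighborhoods in Proposition \ref{localfinite} cover all the triples $(f,f',\alpha)$ with $\alpha$ nonsingular. The nonsingular elements of $\mathcal{E}$ lie in the union of the corresponding finite sets. By Proposition \ref{singular}, the squares of the singular ones are critical values of $\sec$. The critical values of a real $C^{\infty}$ function form a set of Hausdorff dimension zero \cite[3.4.3]{Federer}, and those of a real analytic function form a countable set \cite{Soucek}. Both properties are preserved by taking square roots.

b) The set $\mathcal{E}$ is bounded by Proposition \ref{large}. If $\alpha_{0}$ is nonsingular, finitely many of the neighborhoods cover the compact set $F\times F\times\{\alpha_{0}\}$. They also cover $F\times F\times I$ for some open interval $I\ni\alpha_{0}$, and so $\mathcal{E}\cap I$ is finite.
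\end{proof}

\begin{proof}[Proof of Corollary \ref{generic}]
By Theorem \ref{main} (b), it suffices to see that there are no singular values. By Proposition \ref{singular}, a singular value gives a geodesic arc whose Jacobi operator is constantly $\alpha^{2}$ times the identity. This is impossible if the Ricci curvature is negative.

For the second assertion, consider the pairs formed by the $4$-jet of a metric at a point and a tangent line at that point. Such a pair determines the Jacobi operator in that direction and its first two derivatives along the geodesic. In Fermi coordinates $(s,x_{1},x_{2})$, adding $-\sum a_{ij}(s)x_{i}x_{j}\,ds^{2}$ to the metric adds the symmetric matrix $(a_{ij}(s))$ to the Jacobi operator. Hence the pairs for which the operator is scalar and both derivatives vanish form a closed submanifold of codimension $2+3+3=8$. The manifold of tangent lines is compact and has dimension five. By Thom's transversality argument, the metrics that avoid this submanifold form an open dense set.
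\end{proof}

\subsection{Examples}

\begin{proof}[Proof of Proposition \ref{sharp}]
a) On $M=\mathbb{R}^{2}\times S^{1}$, with polar coordinates $(r,\psi)$ on the first factor, take the metric
\[
dr^{2}+b(r)^{2}d\psi^{2}+a(r)^{2}dz^{2}.
\]
Here $a,b$ are smooth and positive for $r>0$, with $a=1$ and $b=r$ near $0$, $a\geq e^{-1}$ on $[0,1]$, and $a=b=e^{-r}$ for $r\geq1$. The metric is complete and has finite volume.

Let $\ell$ be the circle $r=0$, oriented by $\partial_{z}$. Its normal geodesics are radial, and the unit vectors in the directions $\partial_{z},\partial_{\psi}$ are parallel along them. The pair $(\langle v,\partial_{z}\rangle,\langle v,\partial_{\psi}\rangle)$ is constant along geodesics. On those that are one piece away from $\ell$, it takes the values
\[
I(t)=\big(a(t)\cos\alpha t,\ \pm b(t)\sin\alpha t\big),\qquad t\geq0,
\]
where the sign depends only on the orientation of $M$. For the opposite geodesic $-\ell$, the values are $-I(t)$. So, if two pieces join $\ell$ with $-\ell$, then $I(t)=-I(t')$ for some $0\leq t\leq t'$.

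Let $|\alpha|\leq1/2$. If $t\geq1$, comparing norms gives $t=t'$ and then $I(t)=0$, which is false. If $t<1$, the first coordinate of $I(t)$ is at least $e^{-1}\cos(1/2)>0.3$. Then $\cos\alpha t'<0$, so $t'>\pi$ and $|I(t')|<e^{-\pi}<0.3$, again a contradiction.

\smallskip

b) Let $\eta(x)=\varepsilon(x-x^{3})$ and let $M_{\varepsilon}$ be $S^{3}$ with the real analytic metric
\[
(1+\eta(\cos r))^{2}dr^{2}+\sin^{2}r\;ds_{S^{2}}^{2},\qquad0\leq r\leq\pi.
\]
Every geodesic lies in a totally geodesic sphere of revolution, obtained by restricting to a great circle of $S^{2}$. Since $\eta$ is odd and vanishes at $\pm1$, this sphere is a Zoll surface, with all its geodesics closed of length $2\pi$ \cite[Chapter 4]{Besse}. Parallel transport around each of them is the identity, so $h_{2\pi}^{1}$ and $k_{2\pi,0}$ are the identity of $F$. Hence, for $\alpha=1$, all the parameters of a chain of pieces can be taken in $[0,2\pi]$.

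If $\Ken(M_{\varepsilon},1)\leq n$ along a sequence $\varepsilon\rightarrow0$, we may pass to the limit and get $\Ken(M_{0},1)\leq n$ for the round sphere. But there, the $1$-helicoidal curves stay among the fibers of one Hopf fibration \cite[Theorem 8]{AS}. Thus $\Ken(M_{\varepsilon},1)\rightarrow\infty$.

The planes containing $\partial_{r}$ have curvature $\kappa(\cos r)$, where
\[
\kappa(x)=\frac{1+2\varepsilon x^{3}}{(1+\eta(x))^{3}}=1-3\varepsilon x+O(x^{2}).
\]
Suppose that $\alpha=1$ is singular. Then $\kappa(\cos r)=1$ along the corresponding arc, so $r$ is constant on it, and this forces $r=\pi/2$. Let $n$ be a unit vector orthogonal to the arc and to $\partial_{r}$. Its $D$-parallel transport along $\partial_{r}$ stays orthogonal to $\partial_{r}$, so $T(\partial_{r},n,n)=3\varepsilon\neq0$. This contradicts Lemma \ref{jets}.

Finally, by Proposition \ref{meet}, each $\Phi_{f,1}$ has a regular point. So the sets $P^{1}(\ell)$ have a common element as $\ell$ ranges over the geodesics of the frames near $f$. By (\ref{three}), any two of these geodesics are joined by three pieces. As $F$ is compact and connected, $\Ken(M_{\varepsilon},1)$ is finite.
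\end{proof}

\section{Kendall's problem for a ball on a surface of finite area}\label{S3}

From now on $M$ is a complete connected oriented Riemannian surface, with Gaussian curvature $K$. A \textbf{state} of a ball on $M$ is an orientation preserving isometry between a tangent plane of $M$ and a tangent plane of the boundary sphere. A \textbf{move} consists in rolling the ball, without slipping or twisting, along a geodesic segment of $M$. We refer to \cite[Chapter 24]{AgS} for this control system.

\begin{theorem}\label{ball}
Let $M$ be a complete connected oriented Riemannian surface of finite area. For all but countably many radii, any two states of a ball on $M$ are joined by at most four moves.
\end{theorem}

The states form a five-dimensional manifold and two moves depend on four parameters. So, for these radii, the Kendall number is three or four.

Let the radius be $1/\beta$ and put $E=T^{1}M\times T^{1}S^{2}$. We write its elements as $(u;y,\tau)$, with $y,\tau$ orthonormal in $\mathbb{R}^{3}$, and call $y\times\tau$ the \textbf{pole}. Such an element represents the state in which the point $y/\beta$ of the ball touches $M$, with $\tau$ lying on $u$. Let $k_{\psi}$ turn both $u$ and $\tau$ through the angle $\psi$ in their tangent planes. Let $\rho_{\theta}$ rotate $(y,\tau)$ about the pole through the angle $\theta$. Then the states are the orbits of $k$, and the moves are given by the flow
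\[
h_{t}=g_{t}\rho_{\beta t},
\]
which preserves the pole. The group $SO(3)$ acts on the second factor of $E$, commuting with $k$, $\rho$ and $h$. We denote by $\widehat{w}$ the vector field on $E$ given by the infinitesimal rotation about $w\in\mathbb{R}^{3}$.

Let $X_{1},X_{2},X_{3}$ be the usual fields on $T^{1}M$, where $X_{1}$ generates the geodesic flow, $X_{3}$ rotates the fibers, and
\[
[X_{3},X_{1}]=X_{2},\qquad[X_{3},X_{2}]=-X_{1},\qquad[X_{1},X_{2}]=KX_{3}.
\]
Let $Y_{1},Y_{2},Y_{3}$ be the analogous fields on $T^{1}S^{2}$. At $(y,\tau)$ they agree with the infinitesimal rotations about $y\times\tau$, $-\tau$ and $y$. The generators of $h$ and $k$ are $X_{1}+\beta Y_{1}$ and $X_{3}+Y_{3}$.

We fix $\beta>0$ satisfying two conditions, each of which excludes only countably many values. The first is that the set $\{K=\beta^{2}\}$ has empty interior. The second is that the property in Lemma \ref{recurrence}, with $h^{0}_t=g_t$ and $\alpha=\beta$, holds for every $O$ in a countable base of $E$, and hence for every nonempty open set.

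\begin{lemma}\label{baire}
There is a dense set $\mathcal{R}\subset T^{1}M$ such that, for every $e\in E$ over $\mathcal{R}$, the closure of the $h$-orbit of $e$ contains its $\rho$-orbit.
\end{lemma}

\begin{proof}
For rational $\theta$ and $i\in\mathbb{N}$, the set of those $e$ with $\operatorname{dist}(h_{t}e,\rho_{\theta}e)<1/i$ for some $t$ is open. It is dense by the second condition on $\beta$. By Baire's theorem, the elements with the stated property are dense. The property is invariant under $SO(3)$, which is transitive on the fibers of $E\rightarrow T^{1}M$.
\end{proof}

\subsection{The states reached in one move}

Fix a state $q$, with contact points $p\in M$ and $y_{0}/\beta$ on the ball. Let $\Omega_{q}$ be the complement of $p$ and its cut locus, which is open and dense. In polar coordinates about $p$, the metric there is $dr^{2}+j^{2}d\varphi^{2}$, with $j_{rr}=-Kj$.

For $x\in\Omega_{q}$ and $u\in T_{x}^{1}M$, let $\Gamma(u)\in E$ be the element over $u$ that represents the state obtained from $q$ by rolling along the shortest segment to $x$. Denote its pole by $n(u)$. Write $\Gamma(\partial_{r})=(\partial_{r};y,\tau)$ and $\nu=y\times\tau$. Then $y_{r}=\beta\tau$ and $\tau_{r}=-\beta y$, while $\nu$ depends only on $\varphi$ and describes a great circle with unit speed. Define
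\begin{equation}\label{zeta}
\zeta=y_{0}+\beta j\tau-j_{r}y,\qquad\text{so that}\qquad\zeta_{r}=(K-\beta^{2})\,j\,y.
\end{equation}

\begin{lemma}\label{derivative}
We have $d\Gamma_{u}(X_{1})=X_{1}+\beta Y_{1}+d\varphi(u)\,\widehat{\zeta}$. In particular,
\[
\left.\tfrac{d}{dt}\right|_{0}n(g_{t}u)=d\varphi(u)\,\zeta\times n(u).
\]
\end{lemma}

\begin{proof}
The formula is clear for $u=\partial_{r}$. When $\varphi$ varies, the vector $\partial_{r}$ moves in $T^{1}M$ with velocity $jX_{2}+j_{r}X_{3}$, and $(y,\tau)$ rotates about $y_{0}$. Since $d\Gamma(X_{3})=X_{3}+Y_{3}$, we get at $\partial_{r}$
\[
j\,d\Gamma(X_{2})=jX_{2}+\widehat{y_{0}}-j_{r}\widehat{y}=j(X_{2}+\beta Y_{2})+\widehat{\zeta}.
\]
If $u$ forms the angle $\psi$ with $\partial_{r}$, then $k_{-\psi}$ takes $X_{1}$ to $\cos\psi\,X_{1}+\sin\psi\,X_{2}$, and likewise for $Y_{1}$. Also, $d\varphi(u)=\sin\psi/j$. The formula follows because $\Gamma$ is equivariant under these rotations.
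\end{proof}

Let $W\subset E$ be the open set of the values that the map
\[
\Theta(u_{1},t,\theta,\psi)=k_{\psi}h_{t}\rho_{\theta}\Gamma(u_{1})
\]
takes at its regular points with $\psi\notin\pi\mathbb{Z}$.

\begin{lemma}\label{crossing}
Let $e\in E$ have pole $m$ and lie over $u\in T_{x}^{1}M$, with $x\in\Omega_{q}$. If $m-n(u)$ is orthogonal neither to $\zeta(x)$ nor to $\nu(x)$, then the $\rho$-orbit of $e$ meets $W$.
\end{lemma}

\begin{proof}
The poles of the vectors at $x$ fill the great circle orthogonal to $y=y(x)$. So there is $u_{1}\in T_{x}^{1}M$ whose pole $n_{1}=n(u_{1})$ is orthogonal to $m-n(u)$. Then some rotation $Q$ about $n_{1}$, of angle $\theta$, takes $n(u)$ to $m$. As $m\neq n(u)$, we have $Q\neq I$ and $n_{1}\neq\pm n(u)$. Thus $u$ is obtained by turning $u_{1}$ through an angle $\psi\notin\pi\mathbb{Z}$. Moreover, $n_{1}\neq\pm\nu(x)$ by hypothesis, and so $d\varphi(u_{1})\neq0$. The element
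\[
\Theta(u_{1},0,\theta,\psi)=k_{\psi}Q\,\Gamma(u_{1})=Q\,\Gamma(u)
\]
lies over $u$ and has pole $m$. Hence it is on the $\rho$-orbit of $e$.

To check regularity, pull back the partial derivatives of $\Theta$ by $k_{\psi}\rho_{\theta}$. Those with respect to $u_{1}$ span the tangent space of the image of $\Gamma$, which is complementary to the infinitesimal rotations. Modulo this space, by Lemma \ref{derivative}, those with respect to $t$, $\theta$ and $\psi$ are the infinitesimal rotations about
\[
-d\varphi(u_{1})\,\zeta(x),\qquad n_{1},\qquad Qy-y.
\]
The map $Q-I$ annihilates $n_{1}$ and is a similarity on $n_{1}^{\perp}$, while $y$ is orthogonal to $n_{1}$ and to $n(u)$. Therefore the last two vectors form a basis of the plane orthogonal to $(Q-I)n(u)=m-n(u)$. The first vector is not in this plane.
\end{proof}

\subsection{The states reached in three moves}

Let $q'$ be another state. We mark with a prime the objects associated with it. Define
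\[
\Psi(u',t_{2},\psi,t_{3})=h_{t_{3}}k_{\psi}h_{t_{2}}\Gamma'(u'),
\]
and let $G$ be the set of values of $\Psi$ at its regular points. This set is open and $h$-invariant, and its elements represent states that are reached from $q'$ in three moves. The next proof follows Krener's argument \cite{Krener}.

\begin{lemma}\label{krener}
For a dense set of pairs $(u',t_{2})\in T^{1}\Omega_{q'}\times\mathbb{R}$, the map $\Psi$ is regular at $(u',t_{2},\psi,t_{3})$ for all $\psi\notin\pi\mathbb{Z}$ and all $t_{3}$.
\end{lemma}

\begin{proof}
Consider a submanifold of $E$ whose projection to $M$ is a submersion, and suppose that it is tangent to the generators of both $h$ and $k$. Then it is tangent to the brackets $X_{2}+\beta Y_{2}$ and $KX_{3}+\beta^{2}Y_{3}$. It has points with $K\neq\beta^{2}$. Near them it is tangent to $X_{3}$ and, taking further brackets, to all the $X_{i}$ and $Y_{i}$. So it has dimension six.

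Consequently, if such a submanifold has smaller dimension and is tangent to one generator, the other generator is transverse to it on an open dense subset. Flowing along the latter gives an immersion of one dimension more, which still submerses to $M$. We start with the image of $\Gamma'$, which is $k$-invariant and three-dimensional, and apply this locally three times. It follows that the regular points of $\Psi$ are dense.

Pull back the partial derivatives of $\Psi$ by $h_{t_{3}}k_{\psi}$. Those with respect to $u'$ become independent of $\psi$ and $t_{3}$. The other three become
\[
X_{1}+\beta Y_{1},\qquad X_{3}+Y_{3},\qquad\cos\psi\,(X_{1}+\beta Y_{1})+\sin\psi\,(X_{2}+\beta Y_{2}).
\]
So, for fixed $(u',t_{2})$, the rank is the same for all $\psi\notin\pi\mathbb{Z}$ and all $t_{3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ball}]
We work in the nonempty open subset of $\Omega_{q}\cap\Omega_{q'}$ where $K\neq\beta^{2}$. By (\ref{zeta}), neither $\zeta$ nor $\zeta'$ vanishes on an open part of it. Nor can $\zeta=\lambda y$ hold on an open part, since then $\zeta_{r}=\lambda_{r}y+\lambda\beta\tau$, and (\ref{zeta}) would give $\lambda=0$. Thus, there is a point where $\zeta'\neq0$ and $\zeta\times\zeta_{r}\neq0$. All but finitely many unit vectors $u$ at this point satisfy
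\[
d\varphi(u)\neq0,\qquad d\varphi'(u)\neq0,\qquad\zeta'\times n'(u)\neq0,\qquad\zeta\times d\zeta(u)\neq0.
\]
Fix one of them and let $x_{t}$ be the foot point of $g_{t}u$. On a small interval $I\ni0$, the lines $\mathbb{R}\zeta(x_{t})$ and $\mathbb{R}\nu(x_{t})$ are injective functions of $t$. By Lemma \ref{derivative}, the set $C=\{n'(g_{s}u):s\in I\}\subset S^{2}$ is infinite.

For $t\in I$, let $\Pi_{t}$ be the union of the two affine planes through $n(g_{t}u)$ with normals $\zeta(x_{t})$ and $\nu(x_{t})$. We can choose $t_{a},t_{b}\in I$ such that no plane of $\Pi_{t_{a}}$ is parallel to a plane of $\Pi_{t_{b}}$. Then $\Pi_{t_{a}}\cap\Pi_{t_{b}}$ is a union of at most four lines, and it cannot contain $C$. So $n'(g_{s}u)\notin\Pi_{t}$ for some $s,t\in I$. The element $h_{t-s}\Gamma'(g_{s}u)$ lies over $g_{t}u$ and has pole $n'(g_{s}u)$. By Lemma \ref{crossing}, for $u'=g_{s}u$ and some $\theta'$,
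\[
h_{t-s}\,\rho_{\theta'}\Gamma'(u')\in W.
\]

As $W$ is open, we may move $u'$ slightly so that it belongs to $\mathcal{R}$. By Lemma \ref{baire}, $h_{t_{2}}\Gamma'(u')\in W$ for some $t_{2}$. After another small change, $(u',t_{2})$ is in the dense set of Lemma \ref{krener}. By the definition of $W$,
\[
h_{t_{2}}\Gamma'(u')=k_{\psi}h_{t_{1}}\rho_{\theta}\Gamma(u_{1})
\]
for some $u_{1},t_{1},\theta$ and some $\psi\notin\pi\mathbb{Z}$. Hence
\[
\rho_{\theta}\Gamma(u_{1})=\Psi(u',t_{2},-\psi,-t_{1})\in G.
\]
As $G$ is open, we may assume that $u_{1}\in\mathcal{R}$. Then the $h$-orbit of $\Gamma(u_{1})$ meets $G$, and so $\Gamma(u_{1})\in G$ by invariance. The state represented by $\Gamma(u_{1})$ is therefore three moves away from $q'$ and one move away from $q$.
\end{proof}

\end{document}
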